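# MAXIMUM DENSITY AND THE THRESHOLD FOR SAMPLING COLORINGS OF SPARSE GRAPHS

Claude

*Autonomous unpublished manuscript*

We study how many colors are needed to sample proper colorings of graphs with maximum degree at most $\Delta$ and maximum density at most $\kappa$, where $\kappa\ge1$ and $\Delta/\kappa$ is large. We show that $(1+o(1))\Delta/\ln(\Delta/\kappa)$ colors suffice. With $q$ at least this large, heat bath Glauber dynamics on any such $n$-vertex graph has relaxation time at most $2n$ and mixing time $O(n^2\log q)$. Nothing is assumed about girth, planarity or the size of $\Delta$ relative to $n$. When $\kappa$ and $q$ are also large, we prove a matching lower bound: for $q\le(1-\varepsilon)\Delta/\ln(\Delta/\kappa)$ the dynamics can be exponentially slow, and the colorings cannot be counted approximately in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. The upper bound applies to graphs whose degeneracy, tree-width or largest eigenvalue is small compared with $\Delta$, and to graphs whose genus is small compared with $\Delta^2$.

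**1. Introduction.** A *$q$-coloring* of a graph $G=(V,E)$ gives each vertex one of $q$ colors, with adjacent vertices colored differently. A *heat bath update* at a vertex replaces its color by one chosen uniformly from those absent from its neighborhood. *Random update Glauber dynamics* performs this update at a uniformly random vertex in each step, while *systematic scan* visits the vertices in a fixed order. We wish to know for which $q$ these chains converge quickly to the uniform distribution on colorings.

If only the maximum degree $\Delta$ is known, the answer is close to $\Delta$. Rapid mixing was proved for $q>2\Delta$ by Jerrum [14], for $q>11\Delta/6$ by Vigoda [21], and for $q\ge(1+1/e+\varepsilon)\Delta$ and large $\Delta$ by Yang [22]. A recent preprint [23] reaches $q\ge\Delta+2$. Approximate counting is hard for even $q$ with $4\le q<\Delta$ [9].

Many graphs of interest are far sparser than their maximum degree suggests. This is measured by the *maximum density*

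$$\kappa(G)=\max_{\emptyset\ne S\subseteq V}|E_S|/|S|,$$

where $E_S$ is the set of edges inside $S$. Let $\mathcal S(\Delta,\kappa)$ be the class of graphs with maximum degree at most $\Delta$ and maximum density at most $\kappa$. Extending work of Hayes [12], Dyer, Goldberg and Jerrum [8] used matrix norms to prove rapid mixing on this class when

$$q>\Delta+2\sqrt{\kappa(\Delta-\kappa)}\qquad(\kappa\le\Delta/2).$$

They applied this to planar graphs and to graphs of given tree-width or genus, and asked how small $q$ can be for such classes.

We show that the critical number of colors for $\mathcal S(\Delta,\kappa)$ is asymptotic to $\Delta/\ln(\Delta/\kappa)$ as $\kappa$ and $\Delta/\kappa$ grow. The upper bound holds for every $\kappa\ge1$. Here $t_{\rm rel}$ and $\tau_{\rm r}$ are the relaxation time and mixing time of the random update dynamics, defined in Section 2.

THEOREM 1. *There is an absolute constant $r_0$ with the following property. Let $\kappa\ge1$, $r=\Delta/\kappa\ge r_0$, $L=\ln r-9\ln\ln r$ and $q\ge\Delta/L$. Then, for every $n$-vertex graph in $\mathcal S(\Delta,\kappa)$, random update Glauber dynamics on $q$-colorings is ergodic, and*

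$$t_{\rm rel}\le(1+50L^{-3})n\le2n,\qquad\tau_{\rm r}(\varepsilon)=O(n^2\log q+n\log(1/\varepsilon)).$$

Thus the relaxation time is at most $1+o(1)$ times its value on a graph with no edges. With slightly fewer colors, the behavior is entirely different.

THEOREM 2. *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Fix $\kappa\ge C$, $\Delta\ge C\kappa$ and $q$ with $C\le q\le(1-\varepsilon)\Delta/\ln(\Delta/\kappa)$. Then, for some $c>0$:*

(i) *$\mathcal S(\Delta,\kappa)$ contains bipartite graphs with arbitrarily many vertices $n$ on which random update Glauber dynamics is ergodic but has $t_{\rm rel}\ge e^{cn}$;*

(ii) *unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time randomized algorithm approximates the number of $q$-colorings of $n$-vertex graphs in $\mathcal S(\Delta,\kappa)$ within a factor $e^{cn}$.*

The threshold has a simple interpretation. If the neighbors of a vertex of degree $\Delta$ are colored independently, about $qe^{-\Delta/q}$ colors remain available to it. The transition occurs, to first order, where this number equals $\kappa$.

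Section 3 proves Theorem 1. It starts from a Bochner-type identity, a method developed for particle systems by Boudou, Caputo, Dai Pra and Posta [3] and used recently for independent sets in [10]. The version for colorings is due to Haqi; see Schiller [18], Section 1.2.1. In [10, 18], the interaction term of the identity is bounded using an eigenvalue of an adjacency matrix. We replace this with two new estimates. The first (Lemma 6) bounds the interaction term using $\kappa$ alone, for every $q$ and $\Delta$. Like the eigenvalue bound of [8], it begins by orienting the edges. The second (Lemma 10) controls vertices with few available colors, which may be held in place by arbitrarily deep hierarchies of similar vertices. Both estimates are paid for by the nonnegative second-order term of the identity. Section 4 proves Theorem 2 by a first moment argument on random graphs, in the tradition of [7].

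1.1. *Applications.* The closest earlier work is that of Hayes, Vera and Vigoda [13]. For planar graphs with large $\Delta$, they proved mixing time $O(n^3\log^9n)$ when $q>100\Delta/\log\Delta$. For graphs with largest eigenvalue at most $\Delta^{1-\eta}/2$, they proved mixing time $O(n\log n)$ when $q>4\eta^{-1}\Delta/\ln\Delta$, provided that $\Delta=\Omega(\log^{1+\eta}n)$. This last condition ensures that a typical coloring leaves many colors available at every vertex. We use their idea of freeing vertices from the bottom of a hierarchy upward, and the local uniformity calculations that go back to Dyer and Frieze [6].

In Section 5, we deduce that the constants $100$ and $4$ can both be replaced by $1+o(1)$, and that the condition relating $\Delta$ to $n$ is unnecessary for polynomial mixing. We also treat degeneracy, tree-width and genus, all of which may grow with $\Delta$. In particular, $o(\Delta)$ colors suffice whenever $\kappa=o(\Delta)$. Some dependence on $\Delta$ is unavoidable even for planar graphs, by a hardness theorem of Guo and Zhang [11].

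For bounded $\kappa$, the constant in Theorem 1 is best possible for linear relaxation time. Tetali, Vera, Vigoda and Yang [20] showed that complete trees of large degree have superlinear relaxation time when $q\sim(1-\varepsilon)\Delta/\ln\Delta$. Above $(1+\varepsilon)\Delta/\ln\Delta$, Sly and Zhang [19] proved $O(n\log n)$ mixing on these trees.

Our results have two limitations. First, we obtain a quadratic bound on mixing time, so the $O(n\log n)$ bounds of [8, 13, 19] remain stronger where they apply. Second, for a fixed small $\kappa$ we do not locate the threshold for *polynomial* mixing. It can be lower, as it is for trees [16].

**2. Preliminaries.** Graphs are finite and simple, and $[q]=\{1,\dots,q\}$. We write $\Gamma(v)$ for the neighborhood of $v$, and $G_S$ for the subgraph induced by $S$.

2.1. *Orientations and colorings.* Every subgraph of a graph in $\mathcal S(\Delta,\kappa)$ has a vertex of degree at most $2\kappa$. Deleting such vertices one at a time, and directing the remaining edges away from each deleted vertex, gives an acyclic orientation with outdegrees at most $d=2\kappa$. We fix one, and write $\Gamma^-(v)$ for the set of in-neighbors of $v$. Each vertex belongs to at most $d$ of the sets $\Gamma^-(v)$.

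Conditioning will lead us to *list colorings*, in which each vertex must take a color from its own list. Everything in this section holds in that generality. Let $\Omega$ be the set of proper colorings. A color in the list of $v$ is *available* at $v$ in $\sigma\in\Omega$ if it does not occur on $\Gamma(v)$. Let $\ell_v(\sigma)$ be the number of available colors. This count includes $\sigma_v$, and depends only on the colors on $\Gamma(v)$. The following is standard (see [5]).

LEMMA 3. *If $G$ has an acyclic orientation with outdegrees at most $d$, and every list has at least $d+2$ colors, then $\Omega$ is nonempty and connected under single-vertex changes.*

PROOF. Delete a vertex $v$ with no in-neighbors and use induction. A recoloring sequence for $G-v$ lifts to $G$: whenever a neighbor is about to take the color of $v$, first move $v$ to another available color. At the end, give $v$ its target color. $\square$

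2.2. *Random update and systematic scan.* Expectations, inner products and norms of functions on $\Omega$ refer to the uniform distribution $\pi$. The heat bath update $P_v$ is the orthogonal projection onto functions determined by the colors off $v$. The random update chain has matrix $n^{-1}\sum_vP_v$, which is positive semidefinite. Its relaxation time is given by

$$\frac n{t_{\rm rel}}=\min\Big\{\sum_v\|(I-P_v)f\|^2:\ \mathbb Ef=0,\ \|f\|=1\Big\}.\tag{1}$$

The mixing time $\tau_{\rm r}(\varepsilon)$ is the number of steps needed to come within total variation distance $\varepsilon$ of $\pi$ from every initial state. It satisfies $\tau_{\rm r}(\varepsilon)\le\lceil t_{\rm rel}\ln(|\Omega|/\varepsilon)\rceil$; see [15], Chapter 12. We write $\tau_{\rm s}(\varepsilon)$ for the corresponding number of complete scans.

2.3. *Moves.* A *move at $u$* is a pair $i=(u,\{a,b\})$ with $a\ne b$. Let $\Omega_i$ be the set of colorings in which $\sigma_u\in\{a,b\}$ and both colors are available at $u$. Let $\phi_i$ be the involution of $\Omega$ which exchanges $a$ and $b$ at $u$ on $\Omega_i$, and fixes all other colorings. Put $\nabla_if=f\circ\phi_i-f$. Then $\nabla_i$ is self-adjoint and $\nabla_i^2=-2\nabla_i$. Define

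$$Q_u=-\sum_{i\text{ at }u}\nabla_i=\ell_u(I-P_u),\qquad M=\sum_uQ_u.$$

The operator $M$ is positive semidefinite. If $\Omega$ is connected, its kernel consists of the constants.

Two moves at distinct vertices *clash* if the vertices are adjacent and the color pairs intersect. Otherwise they are *compatible*. If $i$ and $j$ are compatible, then $\phi_j$ preserves $\Omega_i$ and commutes with $\phi_i$. Hence

$$\langle\nabla_if,\nabla_jf\rangle=\tfrac14\|\nabla_j\nabla_if\|^2\ge0.\tag{2}$$

Let $\partial_{uc}f(\sigma)$ be the change in $f$ when $u$ is recolored $c$, if $c$ is available at $u$, and zero otherwise. For an edge $ux$, put $T_{ux}=\sum_c\langle\partial_{uc}f,\partial_{xc}f\rangle$. We associate four quantities with $f$:

$$
\begin{aligned}
X&=\sum_u\|Q_uf\|^2=\frac12\sum_u\sum_{i\text{ at }u}\mathbb E[\ell_u(\nabla_if)^2],\\
Y&=\sum_i\|\nabla_if\|^2=\sum_{u,c}\|\partial_{uc}f\|^2=2\langle f,Mf\rangle,\\
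H&=\sum_{(i,j)\text{ compatible}}\langle\nabla_if,\nabla_jf\rangle,\\
T&=\sum_{ux\in E}|T_{ux}|.
\end{aligned}
$$

The sum in $H$ is over ordered pairs. The second expression for $X$ holds because $Q_u^2=\ell_uQ_u$ and moves at $u$ preserve $\ell_u$. Since $\ell_u\ge2$ wherever a move at $u$ acts nontrivially, $Y\le X$.

LEMMA 4. $\|Mf\|^2=X+H+2\sum_{ux\in E}T_{ux}\ge X+H-2T$.

PROOF. Expand $\|\sum_uQ_uf\|^2$. The diagonal terms give $X$, and compatible pairs of moves give $H$. Now let $ux\in E$, and suppose that $c\ne\sigma_u$ is available at $u$ and $c'\ne\sigma_x$ is available at $x$. Then $\sigma_u\neq\sigma_x$, $c\ne\sigma_x$ and $c'\ne\sigma_u$. So the two corresponding moves clash exactly when $c=c'$. Clashing pairs at $(u,x)$ therefore contribute $T_{ux}$. $\square$

COROLLARY 5. *Suppose the maximum degree is at most $D$, and every list has at least $\lambda\ge3D+2$ colors. Then $\operatorname{Var}f\le Y/(2(\lambda-3D))$.*

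PROOF. We have $X\ge(\lambda-D)Y/2$. Also $2T\le DY$, since $2|T_{ux}|\le\sum_c(\|\partial_{uc}f\|^2+\|\partial_{xc}f\|^2)$. Lemma 4 gives $\|Mf\|^2\ge(\lambda-3D)\langle f,Mf\rangle$, so every nonzero eigenvalue of $M$ is at least $\lambda-3D$. By Lemma 3, $\Omega$ is connected. $\square$

**3. Rapid mixing above the threshold.** Let $G\in\mathcal S(\Delta,\kappa)$. We will show that, under the hypotheses of Theorem 1, $T$ is a small fraction of $X+H$.

3.1. *Interaction between adjacent vertices.* Our first estimate involves neither the maximum degree nor the number of colors.

LEMMA 6. $T^2\le4\kappa Y(X+H+T)$.

PROOF. Let $\nabla_{uc}$ be the sum of $\nabla_i$ over the moves at $u$ whose color pair contains $c$. Then

$$\nabla_{uc}f(\sigma)=\begin{cases}\partial_{uc}f(\sigma),&\text{if }\sigma_u\ne c;\\-Q_uf(\sigma),&\text{if }\sigma_u=c.\end{cases}\tag{3}$$

Choose signs $w_{uv}\in\{-1,1\}$ with $w_{uv}T_{uv}=|T_{uv}|$, and put

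$$F_{vc}=\sum_{u\in\Gamma^-(v)}w_{uv}\nabla_{uc}f.$$

If $\partial_{vc}f(\sigma)\ne0$, then no neighbor of $v$ has color $c$. Thus, by (3) and the Cauchy–Schwarz inequality,

$$T=\sum_{v,c}\langle\partial_{vc}f,F_{vc}\rangle,\qquad T^2\le Y\sum_{v,c}\|F_{vc}\|^2.$$

Write $B_{ux}=\sum_c\langle\nabla_{uc}f,\nabla_{xc}f\rangle$. Any vertex, and hence any pair of vertices, lies in at most $d$ sets $\Gamma^-(v)$. Therefore

$$\sum_{v,c}\|F_{vc}\|^2\le d\sum_{u,x}|B_{ux}|.$$

By (3), $\sum_uB_{uu}=Y+X$. For $u\ne x$, $B_{ux}$ is the sum of $\langle\nabla_if,\nabla_jf\rangle$ over moves $i$ at $u$ and $j$ at $x$, each weighted by the number of colors that $i$ and $j$ share.

If $u$ and $x$ are not adjacent, all these pairs are compatible. By (2), such vertices contribute at most $2H$ in total. If they are adjacent, only clashing pairs have nonzero weight. As in Lemma 4, two clashing moves that both act nontrivially on some coloring share exactly one color. So $B_{ux}=T_{ux}$, and adjacent vertices contribute $2T$. Hence

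$$\sum_{u,x}|B_{ux}|\le X+Y+2H+2T\le2(X+H+T),$$

and the lemma follows because $d=2\kappa$. $\square$

REMARK 1. If every vertex always had at least $h$ available colors, we would have $Y\le2X/h$. Lemmas 4 and 6 would then suffice as soon as $h$ was a large multiple of $\kappa$. But when $q\le\Delta$ a vertex may have only its current color available. We will instead prove $Y=O((X+H)/h)$ for a suitable $h$.

3.2. *Recoloring one neighborhood.* For the rest of Section 3, assume the hypotheses of Theorem 1. Since $r\ge e^LL^9$, they give

$$\Delta\le Lq,\qquad1\le\kappa\le qe^{-L}L^{-8}.\tag{4}$$

By the choice of $r_0$, we may take $L$ larger than any absolute constant. All implied constants in this section are absolute. Set

$$m=q/L,\qquad D=2\kappa L^2,\qquad h=\kappa L^6.$$

In a given coloring, call a vertex $x$ *poor* if $\ell_x<h$. Call it *exposed* if it is poor and has at most $m$ poor in-neighbors. The next two lemmas show that recoloring the in-neighbors of an exposed vertex is likely to give it many available colors.

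LEMMA 7. *Consider a uniform list coloring of a graph with at most $Lq$ vertices and maximum degree at most $D$, whose lists $\Lambda_y\subseteq[q]$ have size at least $h/2$. Let $K\subseteq[q]$ have size at least $q-4m$. The probability that fewer than $h$ colors of $K$ are unused is $O(L^{-3})$.*

PROOF. Let $b_c=\sum_{y:c\in\Lambda_y}1/|\Lambda_y|$. Since $\sum_cb_c\le Lq$, the set $K'=\{c\in K:b_c\le L+6\}$ satisfies

$$|K'|\ge q-\frac{4q}L-\frac{Lq}{L+6}\ge\frac qL.$$

Let $A\subseteq K'$ have one or two elements. Order the vertices, and condition on all vertices before $y$ avoiding $A$. The result is a uniform list coloring in which each list has lost at most two colors, and the list of $y$ is unchanged. For $c\in\Lambda_y$, the conditional probability that $y$ has color $c$ is at most $1/(|\Lambda_y|-D)$. Similarly, each neighbor of $y$ has color $c$ with probability at most $1/(h/2-2-D)$. So $c$ is available at $y$ with probability $1-O(D/h)$, and given this, it is the color of $y$ with probability at least $1/|\Lambda_y|$.

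As $D/h=2L^{-4}$, the conditional probability that $y$ has color $c$ is $(1+O(L^{-4}))/|\Lambda_y|$. Multiplying over $y$ gives

$$\Pr(\text{no color of }A\text{ is used})=\exp\Big(-(1+O(L^{-4}))\sum_{c\in A}b_c\Big)=(1+O(L^{-3}))\prod_{c\in A}e^{-b_c}.$$

Let $\xi$ count the unused colors of $K'$. Using (4),

$$\mathbb E\xi\ge\frac qLe^{-L-7}\ge e^{-7}\kappa L^7\ge2h,\qquad\operatorname{Var}\xi\le\mathbb E\xi+O(L^{-3})(\mathbb E\xi)^2.$$

Since $h\ge L^6$, Chebyshev's inequality completes the proof. $\square$

Now fix a move $i=(u,\{a,b\})$. For a function $g$ vanishing outside $\Omega_i$, and a vertex $y\ne u$, let

$$\mathcal D_y(g)=\sum_{\substack{j\text{ at }y\\ j\text{ compatible with }i}}\|\nabla_jg\|^2.$$

LEMMA 8. *There is $\delta=O(L^{-3})$ for which the following holds. Let $x\in V$ and $S\subseteq\Gamma^-(x)\setminus\{u\}$. Suppose that $|\Gamma(x)\setminus S|\le3m$, and that $G_S$ has maximum degree at most $D$. Then every $g$ vanishing outside $\Omega_i$ satisfies*

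$$\mathbb E[\mathbf 1\{x\text{ is exposed}\}\,g^2]\le\delta\|g\|^2+\frac2h\sum_{y\in S}\mathcal D_y(g).$$

PROOF. Partition $\Omega_i$ into classes according to the colors outside $S$. Within a class, give each $y\in S$ the list of colors absent from $\Gamma(y)\setminus S$, removing both $a$ and $b$ if $y$ is adjacent to $u$. The class is exactly the set of list colorings of $G_S$. The list of $y$ has at least $\ell_y-1$ colors in every coloring of the class, since one of $a,b$ is already the color of $u$.

Let $S_0$ be the set of vertices of $S$ whose lists have fewer than $h-1$ colors. They are poor throughout the class. If $|S_0|>m$, then $x$ is never exposed in this class, which contributes nothing to the left side.

Otherwise, subdivide the class according to the colors on $S_0$. Each subclass $\Omega'$ is the set of list colorings of the graph induced by $S_1=S\setminus S_0$, with lists of size at least $h-1-D$. The colors on $\Gamma(x)\setminus S_1$ are fixed on $\Omega'$, and there are at most $4m$ of them. Let primes indicate the uniform distribution on $\Omega'$. Lemma 7 gives $\Pr'(x\text{ is poor})\le\delta/2$, with $\delta=O(L^{-3})$.

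Every single-vertex change within $\Omega'$ is made by a move compatible with $i$. Since $h-1-4D\ge h/2$, Corollary 5 gives

$$\operatorname{Var}'g\le\frac1h\sum_j\mathbb E'[(\nabla_jg)^2],$$

where $j$ ranges over moves at vertices of $S_1$ compatible with $i$. Finally, $g^2\le2(\mathbb E'g)^2+2(g-\mathbb E'g)^2$, so

$$\mathbb E'[\mathbf 1\{x\text{ is poor}\}\,g^2]\le\delta\,\mathbb E'[g^2]+2\operatorname{Var}'g.$$

Multiply by $\pi(\Omega')$ and sum over the subclasses. $\square$

3.3. *Paths of poor vertices.* A poor vertex which is not exposed has many poor in-neighbors, so we can follow poor vertices downward until we reach exposed ones. Applying Lemma 8 separately at all these vertices would add up too many error terms $\delta\|g\|^2$. We avoid this by keeping, in each error term, the indicator that the earlier vertices of the path are poor. This requires that recoloring near the end of the path should not affect those vertices.

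A *descending path* of length $k$ is a sequence $(x_0,\dots,x_k)$ with $x_t\in\Gamma^-(x_{t-1})$ for $1\le t\le k$. Call it *admissible* if $x_0=u$ and

$$|\Gamma^-(x_t)\cap\Gamma(x_s)|\le m2^{-(t-s)}\qquad(0\le s<t\le k).\tag{5}$$

Admissibility does not depend on the coloring, and passes to initial segments. For a coloring $\sigma$, let $U_k(\sigma)$ count the admissible paths of length $k$ whose vertices are all poor. Let $W_k(\sigma)$ count those among them whose last vertex is exposed. Put $z=4/m$ and

$$U=\sum_{k\ge0}z^kU_k,\qquad W=\sum_{k\ge0}z^kW_k.$$

These sums are finite because the orientation is acyclic. Note that $U_0=\mathbf 1\{u\text{ is poor}\}$. The following count is of a kind familiar from pattern avoidance; see, for example, [17].

LEMMA 9. *In every coloring, $U_0+2U\le4W$.*

PROOF. Fix a vertex $x$ and $t\ge1$. Since $\sum_{x'}|\Gamma^-(x')\cap\Gamma(x)|\le d\Delta$, at most $2^td\Delta/m\le2^tdL^2$ vertices $x'$ satisfy $|\Gamma^-(x')\cap\Gamma(x)|>m2^{-t}$. Tracing paths upward from $x'$ shows that at most $d^{t-1}$ descending paths of length $t$ lead from $x$ to $x'$. So at most $L^2(2d)^t$ descending paths of length $t$ from $x$ end at such a vertex.

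Let $k\ge1$. The paths counted by $U_{k-1}-W_{k-1}$ have at least $m(U_{k-1}-W_{k-1})$ extensions by one poor vertex. An inadmissible extension violates (5) for the indices $k-t$ and $k$, for some $1\le t\le k$. Its initial segment of length $k-t$ is counted by $U_{k-t}$, and there are at most $L^2(2d)^t$ choices for the remainder. Hence

$$U_k\ge m(U_{k-1}-W_{k-1})-L^2\sum_{t=1}^k(2d)^tU_{k-t}.$$

By (4), $2dz\le16e^{-L}$, so $L^2\sum_{t\ge1}(2dz)^t\le1$. Multiplying by $z^k$ and summing over $k\ge1$ gives $U-U_0\ge4(U-W)-U$, as required. $\square$

LEMMA 10. *Every $g$ vanishing outside $\Omega_i$ satisfies*

$$\mathbb E[\mathbf 1\{u\text{ is poor}\}\,g^2]\le\frac12\|g\|^2+\frac{16}h\sum_{y\ne u}\mathcal D_y(g).$$

PROOF. Let $\gamma=(x_0,\dots,x_k)$ be admissible. Form $S_\gamma$ from $\Gamma^-(x_k)$ by deleting all neighbors of $x_0,\dots,x_{k-1}$, and all vertices with more than $D$ neighbors in $\Gamma^-(x_k)$. The first deletion removes at most $m$ vertices, by (5). The second removes at most $2\kappa\Delta/D\le m$, since $\Gamma^-(x_k)$ spans at most $\kappa\Delta$ edges. Thus $|\Gamma(x_k)\setminus S_\gamma|\le d+2m\le3m$. By acyclicity, $u\notin S_\gamma$.

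Let $\chi_\gamma$ be the indicator that $x_0,\dots,x_{k-1}$ are all poor, with $\chi_\gamma=1$ if $k=0$. It does not depend on the colors on $S_\gamma$, so $\mathcal D_y(\chi_\gamma g)\le\mathcal D_y(g)$ for $y\in S_\gamma$. Applying Lemma 8 to $\chi_\gamma g$ gives

$$\mathbb E[\chi_\gamma\mathbf 1\{x_k\text{ is exposed}\}\,g^2]\le\delta\,\mathbb E[\chi_\gamma g^2]+\frac2h\sum_{y\in S_\gamma}\mathcal D_y(g).$$

Multiply by $z^k$ and sum over all admissible paths. The left side becomes $\mathbb E[Wg^2]$. Each path has at most $\Delta$ extensions, so

$$\sum_\gamma z^k\chi_\gamma\le1+z\Delta U\le1+4L^2U.$$

A given $y$ belongs to $S_\gamma$ for at most $d^k$ paths of length $k$, as we see by choosing $x_k,\dots,x_1$ upward from $y$. Since $\sum_{k\ge0}(zd)^k\le2$, we obtain

$$\mathbb E[Wg^2]\le\delta\|g\|^2+4\delta L^2\,\mathbb E[Ug^2]+\frac4h\sum_{y\ne u}\mathcal D_y(g).$$

Lemma 9 now yields

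$$\mathbb E[U_0g^2]+(2-16\delta L^2)\,\mathbb E[Ug^2]\le4\delta\|g\|^2+\frac{16}h\sum_{y\ne u}\mathcal D_y(g).$$

As $\delta=O(L^{-3})$, we have $16\delta L^2\le2$ and $4\delta\le\frac12$. $\square$

3.4. *The spectral gap.* We now combine the two estimates.

PROOF OF THEOREM 1. By (4), $q\ge d+2$, so the dynamics is ergodic by Lemma 3. Let $f$ be any function on $\Omega$, and $i$ a move at $u$. Apply Lemma 10 to $g=\nabla_if$, and use $1\le\ell_u/h+\mathbf 1\{u\text{ is poor}\}$. This gives

$$\frac12\|\nabla_if\|^2\le\frac1h\mathbb E[\ell_u(\nabla_if)^2]+\frac{16}h\sum_{j\text{ compatible with }i}\|\nabla_j\nabla_if\|^2.$$

Summing over $i$ and using (2), we get $Y/2\le(2X+64H)/h$. Hence $Y\le128(X+H)/h$. Lemma 6 then gives

$$T^2\le512L^{-6}(X+H+T)^2,$$

so $T\le23L^{-3}(X+H)$ for large $L$. Put $\mu=1-46L^{-3}$. By Lemma 4,

$$\|Mf\|^2\ge\mu\sum_u\|Q_uf\|^2\qquad\text{for every }f.\tag{6}$$

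We pass to the heat bath dynamics by the duality argument commonly used to prove the Brascamp–Lieb variance inequality [4]. Let $\mathbb Eg=0$, and choose $f$ with $Mf=g$. Since $Q_uf$ lies in the range of $I-P_u$, (6) gives

$$\|g\|^2=\sum_u\langle(I-P_u)g,Q_uf\rangle\le\Big(\sum_u\|(I-P_u)g\|^2\Big)^{1/2}\mu^{-1/2}\|g\|.$$

By (1), $t_{\rm rel}\le n/\mu\le(1+50L^{-3})n$. The bound on $\tau_{\rm r}$ follows from $|\Omega|\le q^n$. $\square$

COROLLARY 11. *Under the hypotheses of Theorem 1:*

(i) *systematic scan, in any order, has $\tau_{\rm s}(\varepsilon)=O(\Delta^2(n\log q+\log(1/\varepsilon)))$;*

(ii) *the number of $q$-colorings can be approximated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in $n$, $q$ and $1/\varepsilon$.*

PROOF. For (i) we use the argument of Anshu, Arad and Vidick [1]. Label the vertices $1,\dots,n$ in any order. Let $\mathbb Ef_0=0$ and $f_v=P_vf_{v-1}$. Then $(I-P_u)f_u=0$, and $P_v$ commutes with $P_u$ unless $v\in\Gamma(u)$. So

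$$\|(I-P_u)f_n\|\le\sum_{v\in\Gamma(u)}\|f_v-f_{v-1}\|.$$

Squaring, summing over $u$ and using $t_{\rm rel}\le2n$ gives $\frac12\|f_n\|^2\le\Delta^2(\|f_0\|^2-\|f_n\|^2)$. A scan therefore multiplies variance by at most $(1+1/(2\Delta^2))^{-1}$, which implies (i).

For (ii), delete the vertices in the order used in Section 2.1. When $v$ is deleted, the ratio of the numbers of colorings before and after is the expected number of colors available to $v$ in a uniform coloring of the remaining graph. This random variable lies in $[q-d,q]\subseteq[q/2,q]$. The remaining graph is in $\mathcal S(\Delta,\kappa)$, so Theorem 1 lets us sample its colorings, starting from a greedy coloring. Each of the $n$ ratios can thus be estimated to relative error $\varepsilon/(3n)$, with failure probability at most $1/(4n)$, in polynomial time. $\square$

**4. Slow mixing and hardness below the threshold.** Suppose that many vertices of degree $k$ are attached to a set of *hubs* of large degree. By confining themselves to a small palette, the hubs lose entropy but leave more choices to their neighbors. Below the threshold this exchange is profitable, and both parts of Theorem 2 follow from that.

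4.1. *A random construction.* Fix $\theta\in(0,1/8]$. In this section, $k$ and $q$ are integers such that $k$ and $q/k$ are sufficiently large in terms of $\theta$. Put

$$t=\Big\lceil\frac{q\ln(q/k)}{1-\theta}\Big\rceil,\qquad\alpha=t/q,$$

so that

$$(1-\theta)\alpha-1\le\ln(q/k)\le(1-\theta)\alpha.\tag{7}$$

Then $\alpha$ is as large, and $\alpha\sqrt{k/q}$ as small, as we please. We write $O_\theta(1)$ for a quantity bounded in terms of $\theta$ alone. Other asymptotic notation refers to $N\to\infty$ with $q,k,\theta$ fixed.

Let $F$ be a graph of maximum degree at most $k$ on $N$ hubs, where $k$ divides $N$. Choose $t$ independent uniform partitions of the hubs into blocks of size $k$. For each block of each partition, add a new vertex adjacent to the hubs of that block. The resulting graph $G$ has $n=N+tN/k$ vertices.

Direct edges away from the new vertices, and orient $F$ acyclically. All outdegrees are then at most $k$. So $G\in\mathcal S(t+k,k)$, and Glauber dynamics on $G$ is ergodic by Lemma 3.

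A coloring of $F$ has $\prod_B(q-j_B)$ extensions to $G$, where $j_B$ is the number of distinct colors on block $B$. Its *type* is the probability vector $y$ in which $y_c$ is the fraction of hubs colored $c$. Let $Z(y)$ count the colorings of $G$ whose restriction to the hubs has type $y$. Define

$$J(y)=\sum_c\big(1-(1-y_c)^k\big),\qquad\Phi(y)=-\sum_cy_c\ln(qy_c)+\frac tk\ln\Big(1-\frac{J(y)}q\Big).$$

Here $J(y)\le k$ is the expected number of distinct colors in $k$ independent samples from $y$.

LEMMA 12. *With probability at least $1-1/N$, every type $y$ satisfies*

$$Z(y)\le q^n\exp(N\Phi(y)+O(\log N)).\tag{8}$$

PROOF. At most $\exp(-N\sum_cy_c\ln y_c)$ colorings of $F$ have type $y$. Fix one. Generate a partition by ordering the hubs at random and cutting the order into blocks. The resulting sequence of colors is distributed as $N$ independent samples from $y$, conditioned on having type $y$. This type is the most likely of at most $(N+1)^q$ types. So the expected product of $q-j_B$ over one partition is at most $(N+1)^q(q-J(y))^{N/k}$.

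By independence of the partitions, $\mathbb EZ(y)\le(N+1)^{qt}q^ne^{N\Phi(y)}$. Now use Markov's inequality and a union bound over types. $\square$

4.2. *Slow mixing.* We first show that colorings in which no color is common among the hubs form a trap.

LEMMA 13. *If $F$ has no edges and $G$ satisfies (8), then $t_{\rm rel}\ge e^{\Omega(N)}$.*

PROOF. Let $\beta=(kq)^{-1/2}$. Let $A$ be the set of colorings with $\max_cy_c\le\beta$, and let $\partial A\subseteq A$ consist of those with $\max_cy_c>\beta-1/N$. The chain can leave $A$ only from $\partial A$.

Let $\bar y$ be the uniform vector. Suppose $\max_cy_c\le\beta$, and put $v=\sum_c(y_c-1/q)^2$. Taylor expansion about $\bar y$, in which the linear terms sum to zero, gives

$$\sum_cy_c\ln(qy_c)\ge\frac v{2\beta},\qquad J(y)\ge J(\bar y)-\frac{k^2v}2.$$

Since $q-J(\bar y)\ge q/2$ and $\alpha k\beta\le1/4$, it follows that

$$\Phi(y)\le\Phi(\bar y)-\frac v{2\beta}+\alpha kv\le\Phi(\bar y)-\frac v{4\beta}.$$

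On $\partial A$ we have $v\ge\beta^2/4$ for large $N$. So (8) gives

$$|A|\le q^ne^{N(\Phi(\bar y)+o(1))},\qquad|\partial A|\le q^ne^{N(\Phi(\bar y)-\beta/16+o(1))}.\tag{9}$$

For a lower bound on $|A|$, color the hubs independently and uniformly. Then $\max_cy_c\le\beta$ with probability $1-o(1)$. Each $j_B$ has mean $J(\bar y)$, and variance at most $k$ by the Efron–Stein inequality. Since $j_B\le q/2$, Taylor expansion gives

$$\mathbb E\ln(1-j_B/q)\ge\ln(1-J(\bar y)/q)-2k/q^2.$$

Conditioning on $\max_cy_c\le\beta$ changes this expectation by $o(1)$. Jensen's inequality therefore gives

$$|A|\ge q^ne^{N(\Phi(\bar y)-2\alpha/q-o(1))}.$$

As $2\alpha/q=2\alpha\beta\sqrt{k/q}\le\beta/32$, we conclude that $|\partial A|/|A|\le e^{-N(\beta/32-o(1))}$.

It remains to check that $\pi(A)\le1/2$. Let $s=\lfloor\theta k/2\rfloor$. Colorings in which all hubs use colors from $[s]$ lie outside $A$, since $1/s>\beta$. By (7), their number is at least

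$$s^N(q-s)^{tN/k}\ge q^n\exp\big(N(-\alpha+\theta\alpha/2-O_\theta(1))\big).$$

On the other hand, $J(\bar y)\ge k-k^2/q$, so $\Phi(\bar y)\le-\alpha+1$. By (9), $\pi(A)\le1/2$ for large $N$. Using the centered and normalized indicator of $A$ in (1) now gives $1/t_{\rm rel}\le2|\partial A|/|A|$. $\square$

4.3. *Hardness of approximation.* We add edges between the hubs so that a small palette is profitable only if a given graph has a large independent set. We use the following result.

THEOREM 14 (Berman and Karpinski [2]). *There are constants $0<\nu_0<\nu_1<1$ such that the following is NP-hard. Given a graph of maximum degree at most $3$ on $p$ vertices, distinguish the case that it has an independent set of size at least $\nu_1p$ from the case that all its independent sets have size at most $\nu_0p$.*

Let $F_0$ be such a graph. By taking $k$ disjoint copies, we may assume that $k$ divides $p$. Put $s=\lceil\theta k(\nu_0+\nu_1)/2\rceil$. Form $F$ by replacing each vertex of $F_0$ with a clique of $s$ hubs, and each edge with a complete bipartite graph. Then $N=sp$, and the degrees in $F$ are less than $4s\le k$. Let $Z$ be the number of $q$-colorings of $G$.

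LEMMA 15. *Suppose that $\theta$ is at most a suitable absolute constant $\theta_0\in(0,1/8]$.*

(i) *If all independent sets of $F_0$ have size at most $\nu_0p$, and $G$ satisfies (8), then $Z\le q^ne^{N(-\alpha+\ln\alpha+2+o(1))}$.*

(ii) *If $F_0$ has an independent set of size at least $\nu_1p$, then $Z\ge q^ne^{N(-\alpha+\ln\alpha+3)}$.*

PROOF. For (i), let $\rho(x)=(1-e^{-x})/x$, with $\rho(0)=1$. This function is decreasing, and $\rho(x)\ge1-x/2$. Each color appears on at most $\nu_0p$ hubs. So every type that occurs satisfies

$$ky_c\le\frac{k\nu_0}s\le\bar x,\qquad\text{where }\bar x=\frac{2\nu_0}{(\nu_0+\nu_1)\theta}.$$

As $\theta\to0$, $\rho(\bar x)/\theta$ tends to $(\nu_0+\nu_1)/(2\nu_0)>1$. Choose $\theta_0$ so that $\rho(\bar x)\ge\theta$ for all $\theta\le\theta_0$. Since $J(y)\ge k\sum_cy_c\rho(ky_c)$,

$$\Phi(y)+\alpha\le\sum_cy_c\big[-\ln(qy_c)+\alpha(1-\rho(ky_c))\big].$$

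If $ky_c\ge1/\alpha$, the bracket is at most $-\ln(q/k)+\ln\alpha+(1-\theta)\alpha\le1+\ln\alpha$, by (7). For each other color, $\alpha(1-\rho(ky_c))\le1/2$ and $-y_c\ln(qy_c)\le1/(eq)$. So $\Phi(y)+\alpha\le\ln\alpha+2$. Summing (8) over types proves (i).

For (ii), take an independent set of size $\nu p$, where $\nu\ge\nu_1$. Color each of its cliques bijectively with $[s]$, and then color the other hubs greedily. This gives at least $(s/e)^{\nu N}(q/2)^{(1-\nu)N}$ colorings of $F$. In each of them, $j_B$ is at most $s$ plus the number of greedily colored hubs in $B$. Hence

$$\sum_Bj_B\le tN(s/k+1-\nu).$$

Using $\ln(1-j_B/q)\ge-j_B/(q-k)$ and (7), we obtain

$$
\begin{aligned}
\frac1N\ln\frac Z{q^n}&\ge\nu\ln\frac s{eq}-\ln2-\frac t{q-k}\Big(\frac sk+1-\nu\Big)\\
&\ge-\alpha+\alpha\Big(\nu\theta-\frac sk\Big)-O_\theta(1).
\end{aligned}
$$

For large $k$, $\nu\theta-s/k\ge\theta(\nu_1-\nu_0)/4$. Since $\alpha$ is large in terms of $\theta$, (ii) follows. $\square$

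PROOF OF THEOREM 2. Decreasing $\varepsilon$ only strengthens the statement, so assume $\theta=\varepsilon/2\le\theta_0$. Choose an integer $R\ge8$ such that the arguments above apply whenever $k\ge R$ and $q/k\ge R$. Take $C\ge\max\{R^2,4/\varepsilon\}$ and

$$k=\min\{\lfloor\kappa\rfloor,\lfloor q/R\rfloor\}.$$

Then $k\ge R$ and $q/k\ge R$. Since $q\le\Delta/2$, we also have $q/k\le\max\{2q/\kappa,2R\}\le\Delta/\kappa$. Therefore

$$t+k\le\frac{q\ln(\Delta/\kappa)}{1-\theta}+2\kappa\le\Big(1-\frac\varepsilon2\Big)\Delta+\frac{2\Delta}C\le\Delta.$$

So all the graphs constructed lie in $\mathcal S(\Delta,\kappa)$, and $N$ is a fixed positive fraction of $n$.

Part (i) follows from Lemmas 12 and 13, since $G$ is bipartite when $F$ has no edges. By Lemmas 12 and 15, approximating $Z$ within a factor $e^{N/3}$ would solve all sufficiently large instances of the problem in Theorem 14 with bounded error. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. This proves (ii). $\square$

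**5. Particular classes of sparse graphs.** We finish by applying Theorem 1 to forests and to the planar, tree-width, genus and eigenvalue classes studied in [8, 13].

COROLLARY 16. *For every $\varepsilon>0$ there is $r_1$ with the following property. Let $p\ge1$, $\Delta\ge r_1p$ and*

$$q\ge(1+\varepsilon)\frac\Delta{\ln(\Delta/p)}.$$

*Let $G$ have $n$ vertices and maximum degree at most $\Delta$, and suppose that $G$:*

(i) *is a forest or a planar graph, with $p=1$; or*

(ii) *has degeneracy or tree-width at most $p$; or*

(iii) *has genus at most $p^2$; or*

(iv) *has largest adjacency eigenvalue at most $p$.*

*Then $t_{\rm rel}\le2n$, $\tau_{\rm r}(1/4)=O(n^2\log q)$, and the conclusions of Corollary 11 hold.*

PROOF. In each case $\kappa(G)\le5p$. For (i) and (ii) this follows from the usual edge counts; see [8], Corollary 40. A subgraph with $s$ vertices and genus at most $g$ has density at most $\min\{s/2,\,3+6g/s\}\le3+\sqrt{3g}$, which gives (iii). For (iv), the average degree of any subgraph is at most the largest eigenvalue of $G$.

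Apply Theorem 1 with $\kappa=5p$. If $r_1$ is large enough, then $\Delta/\kappa\ge r_0$ and $L\ge\ln(\Delta/p)/(1+\varepsilon)$. $\square$

REMARK 2. The graphs of Section 4 have degeneracy at most $k$. So, when $p$ and $\Delta/p$ are both large, Corollary 16(ii) is asymptotically best possible for polynomial mixing on graphs of degeneracy at most $p$. We make no such claim for the other classes in the corollary.
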